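\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newcommand{\SM}{SMC$^2$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\sep}{\par\medskip\hrule\medskip}
\title{Long-run accuracy of \SM\ with a fixed number of moves and without strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \SM\ algorithm performs sequential Bayesian inference in state-space models by attaching a particle filter to each of $N_\theta$ parameter values. Chopin, Jacob and Papaspiliopoulos showed that an idealised effective sample size can be maintained up to time $t$ at cost $O(N_\theta t^2)$. Their analysis takes the limit of infinitely many parameter particles, treats each rejuvenation step as an exact sampler, and needs two-sided bounds on the transition and observation densities. We remove these three restrictions at the same order of cost, for data generated by the model. With a fixed number of particle Metropolis--Hastings moves per rejuvenation, the long-run error on the joint posterior of parameter and trajectory is of order $N_\theta^{-1/2}$ in probability. The number of moves depends neither on $t$ nor on $N_\theta$, and no spectral gap is assumed. We also obtain the exact limit of the effective sample size. The latent chain need only be ergodic, at no particular rate, with a finite $\chi^2$-information between the state and the future data.
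\end{abstract}

\section{Introduction}

\subsection{Objectives}

Consider a state-space model with parameter $\theta\in\Theta\subset\mathbb{R}^d$, prior density $p(\theta)$, initial law $\mu_\theta$, transition kernel $f_\theta$ and observation density $g_\theta(y|x)>0$. We can simulate from $\mu_\theta$ and $f_\theta$ and evaluate $g_\theta$. The \SM\ algorithm of Chopin, Jacob and Papaspiliopoulos (2013), henceforth CJP, approximates the sequence $p(\theta,x_{1:t}|y_{1:t})$ with $N_\theta$ filters of $N_x$ particles each.

Proposition 2 of CJP is the basis for its $O(N_\theta t^2)$ complexity. It bounds from below the effective sample size (ESS) between times $t$ and $t+\lceil\tau t\rceil$ when $N_x=\lceil\eta t\rceil$. Besides conditions (H2) on the asymptotic normality of the posterior, it rests on three premises:
\begin{enumerate}
\item[(i)] the ESS is replaced by its limit as $N_\theta\to\infty$;
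\item[(ii)] rejuvenation returns exact draws from the target;
\item[(iii)] the ratios $f_\theta(x|x')/f_\theta(x|x'')$ and $g_\theta(y|x)/g_\theta(y|x')$ are bounded, which is their strong mixing condition (H1).
\end{enumerate}
Premise (iii) fails for the linear Gaussian model. Premise (ii) erases all past errors, so the result cannot tell whether errors accumulate; CJP leave its justification open in their Appendix B. Our objective is to bound the error of the algorithm itself, without (i)--(iii).

\subsection{State of the art}

Finite-sample bounds for SMC samplers are given by Marion et al.\ (2023) and Le Fay et al.\ (2026), and for pseudo-marginal samplers by Mart\'inek et al.\ (2026). They take a mixing time or a spectral gap as input, and the effort per stage grows with the number of stages. Bounds that are uniform in the number of stages assume contraction or drift conditions on the kernels (Whiteley, 2012; Giraud and Del Moral, 2017). However, a pseudo-marginal kernel with unbounded noise is not geometrically ergodic (Andrieu and Roberts, 2009). Its subgeometric rates (Andrieu and Vihola, 2015; Andrieu et al., 2022) and its large-sample limit (Schmon et al., 2021) are known for a single chain.

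For the inner filters, C\'erou et al.\ (2011) bound the variance of the likelihood estimate when $N_x\propto t$, and B\'erard et al.\ (2014) prove a log-normal limit. Both need uniform stability of the model. On non-compact spaces, Whiteley (2013) uses multiplicative drift conditions, Douc et al.\ (2014) control asymptotic variances, and Lindsten et al.\ (2015) treat particle Gibbs with superlinear $N_x$.

Cheaper methods exist under more structure. Backward sampling needs the transition density, and its mixing guarantee needs strong mixing (Y\i ld\i r\i m et al., 2018; Karjalainen et al., 2023). The nested filter of Crisan and M\'iguez (2017) is on-line, but perturbs the parameter and assumes uniform filter stability. We know of no bound on the long-run error of \SM\ with finitely many particles and moves, even under (H1).

\subsection{Proposed analysis}

We study \SM\ with the geometric schedule of CJP's Proposition 2, their exchange step for increasing $N_x$, and independent Metropolis--Hastings proposals. The one new ingredient is the proposal law, a Cauchy distribution centred by a search whose cost does not depend on $N_\theta$.

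The main result is Proposition~\ref{p:main}. The difficulty is that a system of fixed size will sooner or later reach a bad configuration, and must recover through kernels that can stick for arbitrarily long. The exchange step makes this possible, because it discards the likelihood noise carried by every particle. Once the fresh noise is averaged out, a round of exchange and moves contracts uniformly in $\theta$, although the moves alone do not.

\subsection{Plan, notations}

Section 2 gives the assumptions, Section 3 the algorithm and the results, and Section 4 examples. Section 5 lists what remains open. Proofs are in the appendices.

We write $\pi_t(\theta)=p(\theta|y_{1:t})$. Unless stated otherwise, $\PP$ is the joint law of a parameter $\theta^\star$ drawn from the prior, of states and data generated from $\theta^\star$, and of the algorithm. The law of $e^Z$, for $Z\sim N(-v/2,v)$, is denoted $\LN(v)$. Constants $c,C$ may change from line to line.

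\section{Preliminaries}

\subsection{Particle filters}

We use the bootstrap filter with multinomial resampling. Let $U=U_{1:t}$ collect its particles and ancestor indices, with law $\psi_{t,\theta}$, and let $\hat Z_t$ be its likelihood estimate. The \emph{noise} $W_t=\hat Z_t/p(y_{1:t}|\theta)$ has mean one. The extended target is
\[
\Pi_t(d\theta,dU)=\pi_t(\theta)\,W_t\,\psi_{t,\theta}(dU)\,d\theta .
\]
We use the following fact (Andrieu et al., 2010; CJP, Proposition 1 and Section 3.3). Under $\Pi_t$, select a trajectory $x_{1:t}$ according to the final weights. Then $(\theta,x_{1:t})$ has law $p(\theta,x_{1:t}|y_{1:t})$. Given this pair and the labels of the trajectory, the other $N_x-1$ particles are generated at each time as in the ordinary filter.

\subsection{Assumptions}

For the stationary two-sided version of the model with parameter $\theta$, put
\[
\sigma^2(\theta)=\lim_{n\to\infty}\E_\theta\left[\frac{p(y_{0:n}|x_0,\theta)}{p(y_{0:n}|y_{-\infty:-1},\theta)}\right]-1 .
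\]
The limit is increasing. It is the mean $\chi^2$-divergence of the smoothing law of $x_0$ from its predictive law. For a statistic $\hat\theta_t=\hat\theta_t(y_{1:t})$, let $\tilde\pi_t$ be the posterior density of $h=\sqrt t(\theta-\hat\theta_t)$. The algorithm does not need to know $\hat\theta_t$.

\begin{itemize}
\item[(A1)] For prior-almost every $\theta$, $f^n_\theta(x,\cdot)$ converges in total variation to an invariant law, the same for all $x$, and $\sigma^2(\theta)<\infty$.
\item[(A2)] $D=\sup_{t\ge1}\sup_h(1+|h|)^{d+1}\tilde\pi_t(h)$ is almost surely finite.
\item[(A3)] $\|\tilde\pi_t-N(0,V)\|_1\to0$ in probability, for a positive definite $V=V(\theta^\star)$.
\end{itemize}
Assumption (A1) replaces (H1). It involves no compactness, no transition density and no uniformity in $\theta$. Assumptions (A2) and (A3) concern the exact posterior only, and play the role of (H2).

\section{Sequential estimation with finitely many moves}

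Fix any $\tau,\eta>0$ and an integer $r\ge1$. Put $\rho=1+\tau$ and
\[
t_0=0,\quad t_1=1,\quad t_{k+1}=t_k+\lceil\tau t_k\rceil\ \ (k\ge1),\qquad N_k=2+\lfloor\eta t_k\rfloor .
\]
Let $q_k(\theta)\propto(1+t_k|\theta-c_k|^2)^{-(d+1)/2}$, with $c_k$ defined in Section 3.1. The index $m$ runs over $1{:}N_\theta$.

\sep
Draw $\theta^m$ from the prior, and set $\omega^m=1$ and $N_x=N_0$. For $t=1,2,\ldots$:
\begin{description}
\item[(a)] Advance each filter to time $t$ and multiply $\omega^m$ by $\hat Z^m_t/\hat Z^m_{t-1}$. Output the weighted sample.
\item[(b)] If $t=t_k$, perform \emph{round} $k$:
\begin{description}
\item[Exchange.] Set $N_x=N_k$. Replace filter $m$ by a new one, run at $\theta^m$ on $y_{1:t}$, and multiply $\omega^m$ by the ratio of the new likelihood estimate to the old one.
\item[Resample.] Draw $N_\theta$ pairs $(\theta,U)$ multinomially, and reset the weights to one.
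\item[Move.] Apply to each pair $r$ particle Metropolis--Hastings steps, with independent proposals from $q_k(\theta)\psi_{t,\theta}(dU)\,d\theta$.
\end{description}
\end{description}
\sep

For a test function $\varphi_t(\theta,x_{1:t})$, let $\varphi^m$ be its weighted average over the trajectories of filter $m$. The error and the ESS of the output are
\[
\mathrm{err}_t=\frac{\sum_m\omega^m\varphi^m}{\sum_m\omega^m}-\E[\varphi_t(\theta^\star,x_{1:t})|y_{1:t}],\qquad
\mathrm{ESS}_t=\frac{(\sum_m\omega^m)^2}{\sum_m(\omega^m)^2}.
\]
We assume $|\varphi_t|\le1$. The function may depend on the data, so it can be the indicator of a credible set of width $t^{-1/2}$.

\subsection{The proposal distribution}

CJP fit a Gaussian proposal to the particles. That rule cannot recover once all the particles coincide, so we centre $q_k$ by a separate search. Let $R_i=\rho^{i/(2d)}$ and $n_i=\lceil(i+1)\rho^{i/2}\rceil$.

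\sep
Set $c=0$. For $j=1,\ldots,k$, perform \emph{stage} $i=k-j$:
\begin{description}
\item[(a)] Draw $n_i$ points uniformly in the ball of centre $c$ and radius $R_i/\sqrt{t_j}$.
\item[(b)] At each point run a filter with $N_k$ particles on $y_{1:t_j}$. Replace $c$ by a point that maximises $p(\theta)\hat Z_{t_j}$, which is taken to be zero outside $\Theta$.
\end{description}
Return $c_k=c$.
\sep

Each search uses fresh random numbers. It costs $\sum_in_iN_kt_{k-i}=O(t_k^2)$, as much as a bounded number of extra $\theta$-particles.

\subsection{The MCMC rejuvenation step}

We first determine when premise (ii) is justified. Let $\TV_k$ be the total variation distance between $\Pi_{t_k}^{\otimes N_\theta}$ and the law of the whole system after round $k$, given the data and the centres. Put
\[
A_k=\sup_\theta\pi_{t_k}(\theta)/q_k(\theta),\qquad \varpi_k(b)=\Pi_{t_k}(W_{t_k}>b).
\]

\begin{prop}\label{p:regen}
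For any model, any filter sizes $N_k$ and any $b>0$,
\[
\varpi_k(b)-\frac{N_\theta(r+1)}b\le\TV_k\le N_\theta\left[\frac1b+\varpi_k(b)+\exp\left\{-\frac{r(1-\varpi_k(b))}{A_kb}\right\}\right].
\]
Hence, if $(A_k)$ is tight, then $\sup_k\E\,\TV_k\to0$ as $r\to\infty$ if and only if $\sup_k\E\,\varpi_k(b)\to0$ as $b\to\infty$.
\end{prop}

The proof is in Appendix A. The bounds hold whatever the state of the system before round $k$.

\subsection{Stability and computational cost}

Round $k$ costs $O(rN_\theta t_k^2)$, so the total cost up to time $t$, searches included, is $O(rN_\theta t^2)$. Let $\phi_t$ be the $N(\hat\theta_t,V/t)$ density. For $t_k<t\le t_{k+1}$, define
\[
\mathcal E_t=\left(\int\frac{\phi_t^2}{\phi_{t_k}}\right)^{-1}\exp\left\{-\sigma^2(\theta^\star)\frac{t-t_k}{N_k}\right\}.
\]

\begin{prop}[Main result]\label{p:main}
Let $\tau,\eta>0$ be arbitrary.
\begin{enumerate}
\item[(a)] Under (A1) and (A2), $\sup_k\E\,\TV_k\to0$ as $r\to\infty$ for every $N_\theta$, and
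\[
\lim_{N_\theta\to\infty}\ \limsup_{r\to\infty}\ \sup_{t\ge1}\E|\mathrm{err}_t|=0 .
\]
\item[(b)] Assume (A1)--(A3) and let $\delta>0$. There is an $r_0$, and for each $r\ge r_0$ a constant $C$, such that for every $N_\theta\ge1$ and every sequence $(\varphi_t)$,
\[
\limsup_{t\to\infty}\PP\left(|\mathrm{err}_t|+\left|\frac{\mathrm{ESS}_t}{N_\theta}-\mathcal E_t\right|>\frac C{\sqrt{N_\theta}}\right)\le\delta .
\]
\item[(c)] Under (A1)--(A3), $\mathcal E_{t_k}$ converges in law to
\[
\left\{\frac{1+2\tau}{(1+\tau)^2}\right\}^{d/2}\exp\left\{-\frac{\tau}{1+2\tau}\chi^2_d-\frac\tau\eta\sigma^2(\theta^\star)\right\},
\]
where $\chi_d^2$ is a chi-squared variable independent of $\theta^\star$.
\end{enumerate}
\end{prop}

The proof is in Appendix E. Part (a) answers the question of CJP, uniformly over all times. Part (b) shows that nearly exact rejuvenation is unnecessary. A fixed $r$ gives the rate of independent sampling, so accuracy $\epsilon$ in the long run costs $O(t^2/\epsilon^2)$, with no logarithmic factor.

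Parts (b) and (c) turn the inequality of CJP into a limit for the ESS that the algorithm computes. For any $\gamma<1$ and any $\eta$, a small $\tau$ and a large $N_\theta$ give $\mathrm{ESS}_{t_k}\ge\gamma N_\theta$ with high probability. The price of the inner filters is exactly $e^{-\tau\sigma^2/\eta}$. As $\chi_d^2$ is unbounded, a positive lower bound on $\mathcal E_{t_k}$ can only hold in probability.

\subsection{A finite-sample bound}

Part (b) rests on a bound for the following abstract scheme. Let $\bar\pi_j$ be probability densities that are positive on the same set. Let $\lambda_j(\theta,dU)$ be kernels, and $w=w(U)>0$ a variable with
\begin{equation}\label{e:mom}
\int w\,\lambda_j(\theta,dU)=1,\qquad\int(w^n+w^{-n})\,\lambda_j(\theta,dU)\le M_n<\infty\quad\text{for all }j,\theta,n .
\end{equation}
Put $\bar\Pi_j=\bar\pi_jw\lambda_j$. Let $K_j$ consist of $r$ independent Metropolis--Hastings steps with target $\bar\Pi_j$ and proposal $q_j\lambda_j$. Round $j$ receives particles $(\theta^m,w^m)$, draws $\tilde U^m\sim\lambda_j(\theta^m,\cdot)$, and forms the probability measure
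\[
\zeta_j\propto\sum_m\frac{\bar\pi_j(\theta^m)\,\tilde w^m}{\bar\pi_{j-1}(\theta^m)\,w^m}\,\delta_{(\theta^m,\tilde U^m)} .
\]
It returns $N_\theta$ independent draws $\xi_j^m$ from $\zeta_jK_j$. Let $\bar A_j=\sup\bar\pi_j/q_j$ and $\bar B_j=\sup\bar\pi_j/\bar\pi_{j-1}$.

\begin{prop}\label{p:outer}
There is a $C_0$ depending only on $(M_n)$, and for each $r\ge C_0^2$ a $C$ depending only on $(M_n)$ and $r$, with the following property. For all $N_\theta$, $0\le L<k$ and $|\varphi|\le1$, and for arbitrary particles entering round $k-L$,
\[
\E\left|\frac1{N_\theta}\sum_m\varphi(\xi_k^m)-\bar\Pi_k(\varphi)\right|\le C\sum_{l=0}^L\left(\frac1{\sqrt{N_\theta}}+1_{\{l=L\}}\right)\left(\frac{C_0}{\sqrt r}\right)^l\prod_{i=k-l}^k(\bar A_i\bar B_i)^2 .
\]
If the scheme starts from independent draws from $\bar\Pi_0$, one may take $L=k$, put $\bar A_0=\bar B_0=1$ and omit the indicator.
\end{prop}

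The proof is in Appendix B. Under (H1), the true noise satisfies \eqref{e:mom}; see the remark after \eqref{e:M}. Proposition~\ref{p:outer} then applies directly to \SM, for every data sequence and every $k$.

\section{Illustrations}

\subsection{The setting of CJP}

Under (H1) the chain is uniformly ergodic and the ratio defining $\sigma^2$ is bounded, so (A1) holds.

Conditions (H2) ask for a consistent maximum likelihood estimator $\hat\theta_t$, a convergent positive definite observed information, a well separated maximum, and locally bounded derivatives of $l_t/t$, where $l_t$ is the log-likelihood. We read the last condition as covering all orders up to six. Suppose also that $\Theta$ is open and that the prior is positive, continuous and at most $C(1+|\theta|)^{-d-1}$. For large $t$, $l_t(\theta)-l_t(\hat\theta_t)$ is then at most $-ct|\theta-\hat\theta_t|^2$ on a fixed ball around $\hat\theta_t$, and at most $-ct$ outside it. Laplace's method gives (A2) and (A3).

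\subsection{Gaussian states with log-concave observations}

Let $(x_t)$ be a stable scalar Gaussian autoregression. Suppose that $g(y|x)$ is log-concave in $x$ and that, for some $b>0$,
\[
\sup_{|x-x'|\le2b}\int g(y|x)^2/g(y|x')\,dy<\infty .
\]
This covers Gaussian noise and the stochastic volatility model $y_t\sim N(0,e^{x_t})$, both of which violate (H1). We check (A1).

Start the chain in stationarity. Let $\nu$ be the density of $x_s$ given $y_{1:s-1}$, let $k(\cdot|x)$ be that of $y_{s:s+n}$ given $x_s=x$, and put $J_x=[x-2b,x+2b]$. By data processing from $(y_s,x_{s+1})$, $\int k(y|x)^2/k(y|x')\,dy\le C$ for $x'\in J_x$. Restricting the denominator to $J_x$ and applying Jensen's inequality,
\[
\iint\frac{\nu(x)k(y|x)^2}{\int\nu(x')k(y|x')\,dx'}\,dx\,dy\le C\int\frac{\nu(x)}{\nu(J_x)}\,dx .
\]
By Pr\'ekopa's theorem, $\nu$ is the stationary Gaussian density times a log-concave function. Let $x^\circ$ be its mode. The points within $2b$ of $x^\circ$ contribute at most 2 to the last integral. Elsewhere, strong log-concavity gives $\nu(x)/\nu(J_x)\le b^{-1}e^{-c|x-x^\circ|}$. The bound is uniform in $s$, $n$ and the past data, so $\sigma^2<\infty$ by \eqref{e:ratio} below and Fatou's lemma.

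With Gaussian noise, an unknown mean and a Gaussian prior, the posterior is normal with variance asymptotic to $V/t$, so (A2) and (A3) hold too. For stochastic volatility we have checked (A1) only.

\section{Extensions}

The search enters the proofs only through Proposition~\ref{p:centre}(b). Any preliminary estimator with that property can replace it.

Several questions remain open. Proposition~\ref{p:main} is stated under the joint law of parameter and data, and does not cover misspecified models. In part (b), the time after which the bound applies may depend on $N_\theta$. We have not treated random walk proposals or resampling times triggered by the ESS. Finally, the exponent 2 in the cost is that of CJP, and we do not claim that it is optimal among all algorithms.

\section*{References}
\begingroup\small\parindent0pt\parskip2pt
Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Statist. Soc. B}, 72, 269--342.

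Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.}, 50, 3592--3618.

Andrieu, C., Lee, A. and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, 24, 842--872.

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.}, 37, 697--725.

Andrieu, C. and Vihola, M. (2015). Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. \emph{Ann. Appl. Probab.}, 25, 1030--1077.

B\'erard, J., Del Moral, P. and Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. \emph{Electron. J. Probab.}, 19, no.\ 94.

Burkholder, D. L. (1966). Martingale transforms. \emph{Ann. Math. Statist.}, 37, 1494--1504.

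C\'erou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 47, 629--649.

Chopin, N., Jacob, P. E. and Papaspiliopoulos, O. (2013). \SM: an efficient algorithm for sequential analysis of state space models. \emph{J. R. Statist. Soc. B}, 75, 397--426. arXiv:1101.1528.

Corcoran, J. N. and Tweedie, R. L. (2002). Perfect sampling from independent Metropolis--Hastings chains. \emph{J. Statist. Plann. Inference}, 104, 297--314.

Crisan, D. and M\'iguez, J. (2017). Uniform convergence over time of a nested particle filtering scheme for recursive parameter estimation in state-space Markov models. \emph{Adv. Appl. Probab.}, 49, 1170--1200.

Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37, 155--194.

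Douc, R., Moulines, E. and Olsson, J. (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. \emph{Ann. Appl. Probab.}, 24, 1767--1802.

Giraud, F. and Del Moral, P. (2017). Nonasymptotic analysis of adaptive and annealed Feynman--Kac particle models. \emph{Bernoulli}, 23, 670--709.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.}, 4, 369--405.

Karjalainen, J., Lee, A., Singh, S. S. and Vihola, M. (2023). Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572.

Le Fay, Y., Chopin, N. and Vihola, M. (2026). On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

Lindsten, F., Douc, R. and Moulines, E. (2015). Uniform ergodicity of the particle Gibbs sampler. \emph{Scand. J. Statist.}, 42, 775--797.

Marion, J., Mathews, J. and Schmidler, S. C. (2023). Finite-sample complexity of sequential Monte Carlo estimators. \emph{Ann. Statist.}, 51, 1357--1375.

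Mart\'inek, J., Hofstadler, J., Cox, A. M. G. and Scheichl, R. (2026). Reducing complexity of pseudo-marginal sequential Monte Carlo via hierarchical tempering. arXiv:2610.37082.

Schmon, S. M., Deligiannidis, G., Doucet, A. and Pitt, M. K. (2021). Large-sample asymptotics of the pseudo-marginal method. \emph{Biometrika}, 108, 37--51.

van Handel, R. (2009). The stability of conditional Markov processes and Markov chains in random environments. \emph{Ann. Probab.}, 37, 1876--1925.

Whiteley, N. (2012). Sequential Monte Carlo samplers: error bounds and insensitivity to initial conditions. \emph{Stoch. Anal. Appl.}, 30, 774--798.

Whiteley, N. (2013). Stability properties of some particle filters. \emph{Ann. Appl. Probab.}, 23, 2500--2537.

Y\i ld\i r\i m, S., Andrieu, C. and Doucet, A. (2018). Scalable Monte Carlo inference for state-space models. arXiv:1809.02527.
\par\endgroup

\section*{Appendix A: Proof of Proposition \ref{p:regen}}

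We use the monotone coupling of independence samplers (Corcoran and Tweedie, 2002). Let $H$ be the density of a target $\Pi$ with respect to the proposal. Run two chains with the same proposals and the same uniform variables, from states with $H\le\bar H$. Consider the first step at which the uniform variable is below $H'/\bar H$, where $H'$ is the value at the proposal. Before that step both chains keep $H\le\bar H$, so at that step both accept and they meet. This event has probability
\begin{equation}\label{e:alpha}
\alpha(\bar H)=\Pi\{1/(H\vee\bar H)\}
\end{equation}
at each step.

In round $k$ we have $H\le A_kW$, so $\alpha(A_kb)\ge(1-\varpi_k(b))/(A_kb)$. By Markov's inequality, all exchanged filters have $W\le b$ except with probability $N_\theta/b$, and the resampled particles inherit this bound. Couple each particle with its own chain, these chains being started independently from $\Pi_{t_k}$. They all start with $W\le b$ except with probability $N_\theta\varpi_k(b)$. The upper bound follows.

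After the round, each particle carries one of at most $N_\theta(r+1)$ filters run in that round. The first particle therefore has $W>b$ with probability at most $N_\theta(r+1)/b$, which gives the lower bound. The equivalence follows by taking $b$ and then $r$ large in the upper bound, and $b\to\infty$ in the lower bound.

\section*{Appendix B: Proof of Proposition \ref{p:outer}}

We drop the bars, and write $N=N_\theta$ and $G_j=\pi_j/\pi_{j-1}$. We centre $\varphi$, so that $\Pi_k(\varphi)=0$ and $|\varphi|\le2$. After at most $r$ steps, a chain is at its initial state or at one of the proposals. Hence
\begin{equation}\label{e:crude}
K_j(w^n)\le w^n+rM_{|n|}\qquad(n\in\mathbb Z),
\end{equation}
and the same holds for fewer steps.

\emph{Step 1: contraction.} Let $\nu_\theta=\delta_\theta\otimes w\lambda_j(\theta,\cdot)$. Under both $\nu_\theta$ and $\Pi_j$, the mean of $H\le A_jw$ is at most $A_jM_2$. By Jensen's inequality, $\alpha(\bar H)\ge1/(\bar H+A_jM_2)$. Take for $\bar H$ the larger of the two initial values, and use $(1-\alpha)^r\le1/(r\alpha)$. This gives $\|\nu_\theta K_j-\Pi_j\|_{\TV}\le3A_jM_2/r$.

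By \eqref{e:crude}, the two measures give $w^{-4}$ a total integral of at most $2M_3+rM_4$. H\"older's inequality with exponents $4/3$ and $4$ yields
\begin{equation}\label{e:contr}
\sup_\theta\int w^{-1}\,d|\nu_\theta K_j-\Pi_j|\le\varepsilon A_j,\qquad\varepsilon=\frac{C_0}{2\sqrt r},
\end{equation}
with $C_0$ depending only on $(M_n)$.

\emph{Step 2: backward functions.} For $\chi\in\{\varphi,1\}$, define
\[
F_k^\chi=K_k\chi,\qquad f_j^\chi(\theta)=\nu_\theta(F_j^\chi),\qquad F^\chi_{j-1}=K_{j-1}(G_jf_j^\chi/w).
\]
Invariance gives $\pi_j(f_j^\chi)=\Pi_k(\chi)$ for all $j$. Put $e_k^\chi=2$, and $e^\chi_j=B_{j+1}\|f^\chi_{j+1}\|_\infty$ for $j<k$. Then $e_j^1\ge1$, and by \eqref{e:crude},
\begin{equation}\label{e:up}
|F_j^\chi|\le Ce_j^\chi(1+1/w).
\end{equation}
For $j<k$, \eqref{e:contr} gives $\|f_j^\chi-\Pi_k(\chi)\|_\infty\le\varepsilon A_je_j^\chi$. By induction,
\begin{equation}\label{e:e}
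e^\varphi_{k-l}\le2\varepsilon^{l-1}\prod_{i=k-l+1}^kA_iB_i,\qquad e^1_{k-l}\le2^{l+1}\prod_{i=k-l+1}^kA_iB_i .
\end{equation}

We also need a lower bound on $F_j^1$. One Metropolis--Hastings step from $\xi$ dominates the measure $\Pi_j(d\xi')/\{A_j(w+w')\}$. Applied to $G_{j+1}f^1_{j+1}/w$, it gives at least
\[
\frac1{A_j}\int\pi_{j+1}(\theta')f^1_{j+1}(\theta')\int\frac{\lambda_j(\theta',dU')}{w+w'}\,d\theta'\ge\frac1{A_j(w+1)},
\]
by Jensen's inequality. Jensen's inequality and \eqref{e:crude} handle the other $r-1$ steps. Thus
\begin{equation}\label{e:low}
F_j^1\ge1/\{CA_j(1+w)\},
\end{equation}
which is trivial for $j=k$.

\emph{Step 3: moments of the weighted particles.} Let $\Xi_j=\zeta_j(1+w+w^{-2})$. Let $\omega^m\propto G_j(\theta^m)/w^m$ be normalised; these weights are determined before the $\tilde w^m$ are drawn. By Jensen's inequality,
\[
\zeta_j(w^n)=\frac{\sum_m\omega^m(\tilde w^m)^{n+1}}{\sum_m\omega^m\tilde w^m}\le\Big(\sum_m\omega^m(\tilde w^m)^{n+1}\Big)\Big(\sum_m\omega^m/\tilde w^m\Big).
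\]
So every moment of $\Xi_j$ is bounded in terms of $(M_n)$, whatever the incoming particles.

\emph{Step 4: telescoping.} As in Del Moral and Guionnet (2001), put $\Psi_j=\zeta_j(F_j^\varphi)/\zeta_j(F_j^1)$, so that $\Psi_k=\zeta_kK_k(\varphi)$. By \eqref{e:up} and \eqref{e:low},
\[
1/\zeta_j(F_j^1)\le CA_j\Xi_j,\qquad|\Psi_j|\le CA_je_j^\varphi\Xi_j^2 .
\]
For $j>k-L$, let
\[
\hat a^\chi=\frac1N\sum_mG_j(\theta^m)\frac{\tilde w^m}{w^m}F_j^\chi(\theta^m,\tilde U^m).
\]
Given $\zeta_{j-1}$, the summands are independent with mean $a^\chi=\zeta_{j-1}(F^\chi_{j-1})$. By \eqref{e:crude} and \eqref{e:up}, their second moment is at most $C(B_je_j^\chi)^2\Xi_{j-1}$. Since $\Psi_j=\hat a^\varphi/\hat a^1$,
\[
\Psi_j-\Psi_{j-1}=\{(\hat a^\varphi-a^\varphi)-\Psi_j(\hat a^1-a^1)\}/a^1 .
\]
The Cauchy--Schwarz inequality and Step 3 give
\[
\E|\Psi_j-\Psi_{j-1}|\le CN^{-1/2}A_{j-1}A_jB_j\,e_j^\varphi e_j^1,\qquad\E|\Psi_{k-L}|\le CA_{k-L}\,e^\varphi_{k-L}.
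\]
By \eqref{e:e}, the first bound is covered by the term $l=k-j+1$ of the stated sum, and the second by the indicator. The final draws from $\zeta_kK_k$ account for $l=0$. For a start from $\Pi_0$, replace $\zeta_0K_0$ by $\Pi_0$; then $a^1=1$ and $\Psi_0=0$.

\section*{Appendix C: The likelihood noise under (A1)}

The theorem of B\'erard et al.\ (2014) does not apply under (A1), so we prove the facts about the noise that we need.

\begin{prop}\label{p:noise}
Assume (A1).
\begin{enumerate}
\item[(a)] There is an almost surely finite variable $\Gamma^\star$ such that, for all $t$, $N_x\ge2$ and $a,b>0$,
\[
\Pi_t(W_t>b)\le\PP(\Gamma^\star>a|y_{1:t})+e^{at/(N_x-1)}/b .
\]
\item[(b)] Let the data be generated, and the filter be run, at a $\theta$ as in (A1). Let $t\to\infty$ with $t/N_x\to\kappa\in(0,\infty)$. Let $t'=\kappa'=0$, or let $t'\le t$ with $t'/N_x\to\kappa'>0$. The law of $W_t/W_{t'}$ given $(y_{1:t},U_{1:t'})$ converges weakly, in probability, to $\LN((\kappa-\kappa')\sigma^2(\theta))$.
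\end{enumerate}
\end{prop}

Fix $\theta$, drop it from the notation, and write $N=N_x$. Let $\nu_s$ be the empirical measure of the particles at time $s$, and $\Phi_s$ the law from which they are drawn. Put
\[
h_{s,t}(x)=\frac{p(y_{s:t}|x_s=x)}{p(y_{s:t}|y_{1:s-1})},\qquad\Gamma_{s,t}=h_{s,t}(x_s),\qquad\Gamma_s^{(n)}=\sup_{t\ge s+n}\Gamma_{s,t}.
\]
Define $Z_0=1$ and $Z_s=W_{s-1}\nu_s(h_{s,t})$. The definition of the filter gives
\begin{equation}\label{e:M}
Z_{s-1}=W_{s-1}\Phi_s(h_{s,t}),\qquad Z_t=W_t .
\end{equation}

\emph{Remark.} Thus $W_t=\prod_s\nu_s(h_{s,t})/\Phi_s(h_{s,t})$. Under (H1), each factor is bounded above and below, with conditional mean one and variance $O(1/N)$. Its moment of order $\pm n$ is $1+O(1/N)$, which proves \eqref{e:mom} in that case.

\emph{Step 1: averages along the true path.} Let $P_\nu$ be the law of the model started from $\nu$. All the $P_\nu$ have the same null sets in $\mathcal T=\bigcap_m\sigma(y_{1:\infty},x_{m:\infty})$; compare van Handel (2009). Indeed, let $E\in\mathcal T$ be $P_\nu$-null. Its conditional probability $e(y_{1:m-1},x_m)$ does not depend on $\nu$. As $g>0$, the law of $(y_{1:m-1},x_m)$ is equivalent to $dy_{1:m-1}\otimes\nu f^{m-1}$. So $E_m=\{x:\int e(y,x)\,dy>0\}$ is $\nu f^{m-1}$-null, and $P_{\nu'}(E)\le\nu'f^{m-1}(E_m)\to0$.

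In particular, the likelihood ratio of the data under two initial laws has a positive finite limit, so each $\Gamma_s^{(0)}$ is finite. In the stationary two-sided model, define $\bar\Gamma_{s,t}$ like $\Gamma_{s,t}$, but conditioning on $y_{-\infty:s-1}$. Then $\Gamma_{s,t}/\bar\Gamma_{s,t}=\ell_t/\ell_{s-1}$, where $\ell_t=p(y_{1:t}|y_{-\infty:0})/p_\mu(y_{1:t})$ is such a likelihood ratio. Hence
\begin{equation}\label{e:ratio}
\sup_{t\ge s}|\Gamma_{s,t}/\bar\Gamma_{s,t}-1|\to0\quad\text{almost surely as }s\to\infty .
\end{equation}

Let $\bar h_n$ be $\bar\Gamma_{0,n}$ with $x_0$ replaced by a draw from its predictive law, independent of $y_{0:\infty}$ given the past. This is a martingale with $\E\bar h_n^2=\E\bar\Gamma_{0,n}\uparrow1+\sigma^2$. Its limit $\bar h_\infty$ is the density of the true law of $(x_0,y)$ with respect to this one. By Doob's inequality,
\[
\gamma_n:=\E\sup_{l\ge n}\bar\Gamma_{0,l}=\E\big[\bar h_\infty\sup_{l\ge n}\bar h_l\big]
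\]
is finite and decreases to $1+\sigma^2$. The ergodic theorem and \eqref{e:ratio} now give, almost surely,
\begin{equation}\label{e:erg}
\frac1t\sum_{s\le t}\Gamma_s^{(n)}\to\gamma_n,\qquad\frac1t\sum_{s\le t}\chi(\Gamma_{s,s+n})\to\E\chi(\bar\Gamma_{0,n}),
\end{equation}
for bounded $\chi$ such that $\chi\circ\exp$ is Lipschitz. Finitely many finite terms do not affect these limits. They can thus be expressed as events in $\mathcal T$, and hold under $P_\mu$ too. Hence $\Gamma^\star=\sup_tt^{-1}\sum_{s\le t}\Gamma_s^{(0)}$ is finite, and $\max_{s\le t}\Gamma_s^{(0)}=o(t)$.

\emph{Step 2: a second moment.} Let $\PP$ be the law of the data, the filter and a selected trajectory $x_{1:t}$, and put $d\Q=W_t\,d\PP$. By Section 2.1, $(x_{1:t},y_{1:t})$ follows the model under $\Q$, and the other $N-1$ particles at time $s$ are drawn from $\Phi_s$. Let
\[
m_s=(1-1/N)^{-s}\,\E_\Q[W_s|x_{1:t},y_{1:t}].
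\]
Taking conditional expectations step by step in \eqref{e:M}, with horizon $u\le t$, gives
\[
m_u=1+\frac1{N-1}\sum_{s\le u}m_{s-1}\Gamma_{s,u}.
\]
This is a recursive form of an expansion of Andrieu et al.\ (2018). Gr\"onwall's lemma gives $m_t\le\exp\{\Gamma^\star t/(N-1)\}$. Part (a) follows by Markov's inequality and integration over the posterior of $(\theta,x_{1:t})$.

For a sharper bound, use $\Gamma_{s,u}\le\Gamma_s^{(n)}$ except in the last $n$ terms. Those terms total $o(1)\max_{s\le u}m_s$, uniformly in $u\le t$. Gr\"onwall's lemma gives $\limsup m_t\le e^{\kappa\gamma_n}$ almost surely, for every $n$. Put $v=\kappa\sigma^2$. By Jensen's inequality,
\begin{equation}\label{e:second}
\limsup\E_\Q[W_t\wedge b]\le e^v\qquad\text{for every }b .
\end{equation}

\emph{Step 3: averages along the filter.} Under $\PP$, $W_s$ is a martingale for $\sigma(y_{1:s},U_{1:s})$, as one sees by integrating over $y_s$. So $1/W_s$ is a positive $\Q$-martingale. The sum of its squared increments is bounded in probability, by the weak-type inequality for the square function (Burkholder, 1966). Also, $\Q(\max_sW_s>a)\le\Q(W_t>b)+b/a$, so $\max_sW_s$ is bounded in probability by \eqref{e:second}. The same is therefore true of $\sum_s(W_{s-1}/W_s-1)^2$. For fixed $n$, the variable $W_{s-1}/W_{s+n}$ has $\Q$-mean one. It follows that
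\[
t^{-1}\textstyle\sum_s\E_\Q|W_{s-1}/W_{s+n}-1|\to0 .
\]
Here and below, sums run over $s\le t-n$.

Write $h_s=h_{s,s+n}$ and $\mathcal H_s=\sigma(y_{1:s+n},U_{1:s-1})$. Use the unbiasedness of the filter started from $\Phi_s$, and then integrate over $y_{s+n+1:t}$. This gives $\E_\PP[W_t\chi(x_s)|\mathcal H_s]=W_{s-1}\Phi_s(h_s\chi)$. Therefore
\[
\E_\Q[\chi(x_s)|\mathcal H_s]=\frac{\Phi_s(h_s\chi)}{\Phi_s(h_s)},\qquad\E_\Q\Big[\frac{W_{s-1}}{W_{s+n}}\Big|\mathcal H_s\Big]=\frac1{\Phi_s(h_s)},
\]
and so $t^{-1}\sum_s\E_\Q|1/\Phi_s(h_s)-1|\to0$.

If uniformly bounded variables $\xi_s$ have averages tending to zero, so do their projections $\hat\xi_s=\E_\Q[\xi_s|\mathcal H_s]$, because
\[
\E_\Q\Big(\sum_s\hat\xi_s\Big)^2\le2\sum_s\E_\Q\Big[\hat\xi_s\sum_{u\ge s}\xi_u\Big]=o(t^2).
\]
Let $e_s=h_s\wedge K$ for a constant $K$. Apply this remark to $e_s(x_s)^i/h_s(x_s)$, centred by means of \eqref{e:erg}. For $i=1,2$ we get, in $\Q$-probability,
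\[
\frac1t\sum_s\Phi_s(e_s^i)\to\E\frac{(\bar\Gamma_{0,n}\wedge K)^i}{\bar\Gamma_{0,n}},\qquad\frac1t\sum_se_s(x_s)\to\E(\bar\Gamma_{0,n}\wedge K).
\]
As $K\to\infty$ and then $n\to\infty$, these three limits tend to $1$, $1+\sigma^2$ and $1+\sigma^2$. Moreover,
\[
2\Phi_s(e_s)-1\le\Phi_s(e_s)^2\le(\Phi_s(h_s)\wedge K)^2 .
\]
A diagonal argument provides $n$ and $K$ depending on $t$, with $nK^2=o(t)$, such that in $\Q$-probability
\begin{equation}\label{e:diag}
\frac1N\sum_s\{e_s(x_s)-\Phi_s(e_s)\}\to v,\qquad S:=\frac1N\sum_s\mathrm{Var}_{\Phi_s}(e_s)\to v .
\end{equation}
We choose them so that the same holds at horizon $t'$, with $\kappa'\sigma^2$ in place of $v$.

\emph{Step 4: identification.} We adapt the second moment argument of Janson (1995). Let $T=\sum_s(\nu_s-\Phi_s)(e_s)$, and reveal the particles one at a time. Under $\Q$, given the trajectory and the data, $T$ is the first sum in \eqref{e:diag} plus a martingale. This martingale has increments at most $K/N$ and predictable variation $(1-1/N)S$. By the martingale central limit theorem, $T$ converges in law to $N(v,v)$.

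Under $\PP$, given the data, $T$ itself is a martingale with such increments and with predictable variation $S$. Hence $\E_\PP\exp(2T-2e^{2K/N}S)\le1$.

Let $(W,L)$ be a limit in law of $(W_t,e^{T-v/2})$ under $\Q$, along a subsequence. Then $\E L=e^v$, and $\E W\le e^v$ by \eqref{e:second}. The last inequality and Fatou's lemma give $\E[L^2/W]\le e^v$. So $\E[(W-L)^2/W]\le0$, that is,
\[
\log W_t=T-v/2+o_\Q(1).
\]
Since $\E[1/L]=1$, the densities $d\PP/d\Q=1/W_t$ are uniformly integrable. The expansion and the limit $S\to v$ therefore hold under $\PP$ as well.

Now subtract the expansion at horizon $t'$. At most $n$ of the remaining terms have $s\le t'$, and their variance is at most $nK^2/N\to0$. The others form a martingale given $(y_{1:t},U_{1:t'})$, with predictable variation tending to $(\kappa-\kappa')\sigma^2$. The martingale central limit theorem, applied conditionally along almost surely convergent subsequences, proves (b).

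\section*{Appendix D: The centres of the proposals}

Call a non-negative sequence $(\xi_k)$ \emph{bounded on average} if for every $\delta>0$ there is an $a$ such that
\[
\limsup_{k\to\infty}\PP\Big(\max_{0\le l\le L}\frac1{l+1}\sum_{i=0}^l\xi_{k-i}>a\Big)\le\delta\qquad\text{for every }L .
\]
This property is preserved by sums, and by multiplication by a finite random variable. Put $\vartheta_0=0$, $\vartheta_j=\hat\theta_{t_j}$ and $\Delta_j=\sqrt{t_j}(\vartheta_j-\vartheta_{j-1})$.

\begin{prop}\label{p:centre}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] Under (A3), if $t'\le t$ and $t/t'\to s<\infty$, the law of $\sqrt t(\hat\theta_t-\hat\theta_{t'})$ given $y_{1:t'}$ converges weakly in probability to $N(0,(s-1)V)$. For every $L$, the vector $(\Delta_{k-L},\ldots,\Delta_k)$ converges in law, jointly with $\theta^\star$, to variables that are independent $N(0,\tau V)$ given $\theta^\star$.
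\item[(b)] The sequence $\log(1+\sqrt{t_k}|c_k-\vartheta_k|)$ is tight. Under (A3) it is also bounded on average.
\end{enumerate}
\end{prop}

\emph{Proof of (a).} Conditioning on $y_{1:t}$ gives
\begin{equation}\label{e:tail}
\PP(\sqrt t|\theta^\star-\hat\theta_t|>u,\ D\le a)\le Ca/u .
\end{equation}
So $\theta^\star$ is a function of $y_{1:\infty}$, and any measurable function of $\theta^\star$ is a limit in probability of functions of $y_{1:t}$. By (A3), the characteristic function at $z$ of $\sqrt t(\theta^\star-\hat\theta_{t'})$, given $y_{1:t}$, is
\[
\exp\{\mathrm iz'\sqrt t(\hat\theta_t-\hat\theta_{t'})-z'Vz/2\}+o_\PP(1).
\]
Given $y_{1:t'}$, it is $\exp(-sz'Vz/2)+o_\PP(1)$. The tower property gives the first claim. Successive conditioning gives the second, jointly with any measurable function of $\theta^\star$.

\emph{Proof of (b).} Say that stage $i=k-j$ \emph{succeeds} if its output is within $\epsilon R_i/\sqrt{t_j}$ of $\vartheta_j$, where $\epsilon=1/(3\rho+3)$. Let $I_k$ be the least $I\ge0$ such that $|\Delta_{k-i}|\le R_{i\vee I}/3$ for all $0\le i<k$. Let $J_k$ be the least $J\ge0$ such that all stages $i\ge I_k+J$ succeed. Add up the moves of the search and of $\vartheta_j$ over the remaining stages, using $t_j/t_{j-1}\le\rho+1$ for $j\ge2$. This gives
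\[
\sqrt{t_k}|c_k-\vartheta_k|\le C^{1+I_k+J_k}.
\]
It suffices to prove the two properties for $J_k$ and for $I_k$.

For $J_k$, condition on data in the event
\[
\mathcal A=\{D\le a,\ \textstyle\sup_t\PP(\Gamma^\star>a|y_{1:t})\le1/4\}.
\]
By Doob's inequality, $\PP(\mathcal A)\to1$ as $a\to\infty$. Proposition~\ref{p:noise}(a) provides $b=b(a)$ such that $\Pi_{t_j}(W_{t_j}\le b,\,|h|\le b)\ge1/2$ for all $j\le k$, with $N_x=N_k$. Stage $i$ maximises $Z=\tilde\pi_{t_j}(h)W_{t_j}$, and $Z\le ab$ when $W_{t_j}\le b$. Hence
\[
\int_{|h|\le b}\E[Z1_{\{Z\le ab\}}]\,dh\ge\tfrac12,\qquad\text{and so}\qquad\int_{|h|\le b}\PP(Z\ge c)\,dh\ge c
\]
for some $c=c(a)>0$.

Suppose that $i\ge I_k$, that $R_i\ge3b$, and that the preceding stage, if any, succeeded. In the coordinate $h$, the centre of the ball is within $2R_i/3$ of the origin, so the ball contains $\{|h|\le b\}$. The points have intensity of order $i+1$. The probability that none has $Z\ge c$ is thus at most $e^{-c'(i+1)}$. By Markov's inequality and $D\le a$, the probability that some point with $|h|>\epsilon R_i$ has $Z\ge c$ is at most $C(i+1)/R_i$. Outside these two events, the stage succeeds.

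So, on $\mathcal A$, the $J_k$ have uniformly exponential tails given the data. They are also independent given the data. They are therefore tight and, by Chernoff's bound, bounded on average.

For $I_k$, \eqref{e:tail} gives $\PP(|\Delta_j|>u,\,D\le a)\le Ca/u$ for $j\ge2$. As $\sum_i1/R_{i\vee I}\to0$ when $I\to\infty$, the sequence $I_k$ is tight. If $I_k>0$, some $i$ has $|\Delta_{k-i}|>R_{i\vee(I_k-1)}/3$, and for this $i$ we have $I_k\le C|\Delta_{k-i}|^2/R_i$. By the same tail bound, this $i$ is at most $i_0$, outside an event whose limiting probability vanishes as $i_0\to\infty$. Outside that event,
\[
I_k\le C\sum_{i\le i_0}|\Delta_{k-i}|^2/R_i .
\]
In the limit described in (a), the sum over all $i\ge0$ is a stationary integrable sequence given $\theta^\star$. Its running averages are almost surely bounded, by the ergodic theorem. This bound involves neither $i_0$ nor $L$, so $I_k$ is bounded on average.

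\section*{Appendix E: Proof of Proposition \ref{p:main}}

\subsection*{Part (a)}

We have $A_k\le CD(1+\sqrt{t_k}|c_k-\vartheta_k|)^{d+1}$, which is tight by Proposition~\ref{p:centre}. By Proposition~\ref{p:noise}(a), $\E\,\Pi_t(W_t>b)\to0$ as $b\to\infty$, uniformly over $k$ and $t_k\le t\le t_{k+1}$, with $N_x=N_k$. Proposition~\ref{p:regen} gives the first claim.

For the second, we may therefore suppose that round $k$ returns independent draws from $\Pi_{t_k}$. The weights at time $t$ are then proportional to independent copies of
\[
\omega=\pi_t(\theta)W_t/\{\pi_{t_k}(\theta)W_{t_k}\},
\]
which has mean one. Truncation at $b$ gives $\E|\mathrm{err}_t|\le2\sqrt{b/N_\theta}+4\,\E\,\Pi_t(\omega>b)$.

It remains to show that $\omega$ is tight under $\E\,\Pi_t$. We know this for $W_t$, and $1/W_{t_k}$ has mean one by Step 3 of Appendix C. The pair $(\theta,y_{1:t})$ has the law of $(\theta^\star,y_{1:t})$. Finally, $\pi_t\le Dt^{d/2}$, and for $k\ge1$,
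\[
\PP\{\pi_{t_k}(\theta^\star)\le\epsilon t_k^{d/2},\,D\le a\}\le\int\min\{\epsilon,a(1+|h|)^{-d-1}\}\,dh,
\]
which vanishes as $\epsilon\to0$.

\subsection*{Part (b)}

Let $t_k<t\le t_{k+1}$. Passing to a subsequence, assume that $t/t_k\to s\in[1,\rho]$; no constant below depends on $s$. Call \emph{environment} the collection of $\theta^\star$, the data and the centres, and write $\sigma^2=\sigma^2(\theta^\star)$. Over rounds $k-L,\ldots,k$, we compare \SM\ with a surrogate that has Gaussian targets and log-normal noise. Schmon et al.\ (2021) use such a limit for a single chain.

\emph{Step 1: the surrogate.} Take $\bar\pi_j=\phi_{t_j}$. To a filter run in round $j$, attach the randomised quantile transform $w$ of its noise to the law $\LN(\sigma^2/\eta)$. When a filter of round $k$ is continued to time $t$, attach the quantile transform $w'$ of $W_t/W_{t_k}$, given $U_{1:t_k}$, to the law $\LN((s-1)\sigma^2/\eta)$. Then $w'$ is independent of $(U_{1:t_k},w)$. Where the prior vanishes, draw $w$ and $w'$ directly and put $\varphi^m=0$. Given the environment, this defines an instance of the scheme of Section 3.4.

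Let $G=\phi_t/\phi_{t_k}$ if $s>1$, and $G=1$ if $s=1$. The final weights of the surrogate are $G(\theta^m)w'^m$. By (A3) and Proposition~\ref{p:centre}(a), in probability,
\[
\|G\phi_{t_k}-\pi_t\|_1\to0,\qquad\mathcal E_t\,e^{(s-1)\sigma^2/\eta}\int G^2\phi_{t_k}\to1 .
\]

\emph{Step 2: choice of $r$.} For $t'<t$ and $z=\sqrt t(\hat\theta_t-\hat\theta_{t'})$,
\[
\log\sup\frac{\phi_t}{\phi_{t'}}=\frac d2\log\frac t{t'}+\frac{z'V^{-1}z}{2(t/t'-1)} .
\]
By Proposition~\ref{p:centre}(a) and the law of large numbers, $\log\bar B_j$ is bounded on average. Likewise, the limit law of $\log\|G\|_\infty$ is dominated by that of $(d\log\rho+\chi^2_d)/2$. Moreover, $\bar A_j\le C(V)(1+\sqrt{t_j}|c_j-\vartheta_j|)^{d+1}$, so $\log\bar A_j$ is bounded on average.

We can thus fix $a$ such that, for every $L$, the event
\[
\Omega=\Big\{\sigma^2\le a,\ \ \|G\|_\infty\le a,\ \ \prod_{i=k-l}^k\bar A_i\bar B_i\le e^{a(l+1)}\text{ for all }l\le L\Big\}
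\]
satisfies $\limsup\PP(\Omega^c)\le\delta/2$. On $\Omega$, \eqref{e:mom} holds with constants depending only on $a/\eta$. Choose $r_0$ with $C_0e^{2a}/\sqrt{r_0}\le1/2$. Now fix $r\ge r_0$ and $N_\theta$, and choose $L$ with $2^{-L}\le N_\theta^{-1/2}$. On $\Omega$, the bound of Proposition~\ref{p:outer} is at most $C/\sqrt{N_\theta}$, where $C$ does not depend on $N_\theta$.

\emph{Step 3: recent proposals have accurate filters.} Fix $\epsilon>0$. Call a filter of round $j$ at $\theta$ \emph{accurate} if
\[
\pi_{t_j}(\theta)W_{t_j}/\{\phi_{t_j}(\theta)w\}\in[e^{-\epsilon},e^\epsilon].
\]
Call a continuation accurate if $\pi_t(\theta)W_t/\{G(\theta)\phi_{t_k}(\theta)ww'\}$ lies in the same interval. Let $\beta(\theta)$ be the sum of the probabilities of inaccuracy, given the environment, over rounds $k-L,\ldots,k$ and the continuation. We claim that
\begin{equation}\label{e:beta}
\int_{|h|\le R}\beta(\vartheta_k+h/\sqrt{t_k})\,dh\to0\quad\text{in probability, for every }R .
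\end{equation}

Let $u$ be one of $t_{k-L},\ldots,t_k,t$, and draw $\theta$ from $\pi_u$. Then $(\theta,y_{1:u})$ has the law of $(\theta^\star,y_{1:u})$, so Proposition~\ref{p:noise}(b) applies to the filter at $\theta$. Martingale convergence of $\E[\arctan\sigma^2(\theta^\star)|y_{1:u}]$, with the same identity in law, shows that $\sigma^2(\theta)-\sigma^2(\theta^\star)\to0$ in probability. The ratio of each noise to its transform therefore tends to one. So does the ratio of the densities, by (A3).

Each term of $\beta$ thus has vanishing integral against the corresponding $\pi_u$. By (A3) and Proposition~\ref{p:centre}(a), $\pi_u$ is close in total variation to a normal law with tight mean in the coordinate $h$. This proves \eqref{e:beta}.

In the same coordinate, $q_{k-l}$ is bounded and tight. Hence $\E\int q_{k-l}\,\beta\to0$ for every fixed $l$.

\emph{Step 4: old proposals die out.} Take $b\ge2N_\theta$, and call round $j$ \emph{good} if $A_j\le b$ and $\varpi_j(b)\le1/2$. By the proof of part (a), for large $b$ each round is good with probability at least $1-\epsilon$. By Appendix A, in a good round every particle accepts its first proposal with probability at least $\frac12(2b^2)^{-N_\theta}$, whatever the past.

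Among the $L'$ rounds before round $k-L$, at least half are good with probability at least $1-2\epsilon$. For $L'$ large, with probability at least $1-3\epsilon$, every parameter value used from round $k-L$ onwards was therefore proposed in round $k-L-L'$ or later.

The number of these proposals does not depend on $k$. Each receives a bounded number of filters and continuations. A union bound and Step 3 show that, with limiting probability at least $1-3\epsilon$, all filters and continuations used by \SM\ from round $k-L$ to time $t$ are accurate.

\emph{Step 5: coupling.} Start the surrogate from the parameter values entering round $j=k-L$, with
\[
w^m=\pi_{t_{j-1}}(\theta^m)W^m_{t_{j-1}}/\phi_{t_{j-1}}(\theta^m).
\]
The old estimate at time $t_j$ cancels in the exchange step. Both algorithms therefore compute their weights and acceptance probabilities by the same formulae, from the products $\pi W$ and $\phi w$ respectively.

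Give them the same proposals and filters, and couple each resampling or acceptance decision maximally, until they first disagree. While the filters are accurate, each of the $N_\theta(r+1)(L+1)$ decisions differs with probability $O(\epsilon)$. If none differs and the continuations are accurate, the final normalised weights agree within factors $e^{\pm4\epsilon}$. Since $\epsilon$ is arbitrary, the two estimates differ by $o_\PP(1)$, and so do the two values of $\mathrm{ESS}_t/N_\theta$.

\emph{Step 6: error of the surrogate.} Let $\hat a$, $\hat b$ and $\hat c$ be the averages over $m$ of $Gw'\varphi^m$, $Gw'$ and $G^2w'^2$. Work on $\Omega$. Given the output of round $k$, the terms are independent with bounded variance, and their conditional means are bounded functions of $\xi_k^m$. By Step 2, the three averages are within $C/\sqrt{N_\theta}$, in mean, of
\[
a_0=\int G\phi_{t_k}\,\E[ww'\varphi^m|\theta]\,d\theta,\qquad1,\qquad c_0=e^{(s-1)\sigma^2/\eta}\int G^2\phi_{t_k}\ge1 .
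\]

Both $G\phi_{t_k}ww'$ and $\pi_tW_t$ are probability densities with respect to $d\theta$ times the law of the filter and its transforms. By \eqref{e:beta} and the bounded second moment of $ww'$, their ratio tends to one under the first of them. Their $L^1$ distance therefore tends to zero. By Section 2.1,
\[
a_0=\E[\varphi_t(\theta^\star,x_{1:t})|y_{1:t}]+o_\PP(1),
\]
and $1/c_0=\mathcal E_t+o_\PP(1)$ by Step 1. Finally, since $|\hat a|\le\hat b$ and $\hat b^2\le\hat c$,
\[
|\hat a/\hat b-a_0|\le|\hat a-a_0|+|\hat b-1|,\qquad|\hat b^2/\hat c-1/c_0|\le3|\hat b-1|+|\hat c-c_0| .
\]
Markov's inequality on $\Omega$ and Step 5 complete the proof.

\subsection*{Part (c)}

With $s=t_k/t_{k-1}$, a Gaussian integral gives
\[
\int\frac{\phi_{t_k}^2}{\phi_{t_{k-1}}}=\Big(\frac{s^2}{2s-1}\Big)^{d/2}\exp\Big\{\frac{\Delta_k'V^{-1}\Delta_k}{2s-1}\Big\}.
\]
Here $s\to1+\tau$ and $(t_k-t_{k-1})/N_{k-1}\to\tau/\eta$. The claim follows from Proposition~\ref{p:centre}(a).

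\end{document}
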